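# Safe Metrics for Consistency Models: A Classification under Linear Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models are trained by comparing two outputs of a network under a metric of the user's choice. Their original guarantee allows any metric, but assumes that training reaches zero loss. We determine for which metrics convergence can be proved instead of assumed. We study population gradient flow on models that are linear in their parameters and contain the exact solution. The teacher, if any, is exact, the time weights are nonincreasing, and the metric is smooth and nondegenerate with a Lipschitz gradient.

In this setting, consistency distillation converges on all problems if and only if the metric is a Bregman divergence. Teacher-free training also requires joint convexity in dual coordinates. With a moving-average target network, only quadratic metrics remain, so the target network can destroy convergence. Repairing an unsafe metric in distillation requires weights that decay exponentially in the number of time steps.

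We also give a one-parameter Gaussian example in which stochastic $\ell_1$ distillation, with the original grid, solver and parameterization and no moving average, diverges almost surely from every incorrect initialization.

## 1 Introduction

Consistency models (Song et al., 2023) learn a one-step map from noise to data. Training pulls the output at one noise level toward a frozen copy of the output at the next lower level. The user chooses a metric $d$, weights for the noise levels, and whether the frozen copy is an exponential moving average (EMA) of past parameters. Song et al. compare the squared $\ell_2$, $\ell_1$ and LPIPS metrics, and recommend EMA for stability. Song & Dhariwal (2023) switch to a pseudo-Huber metric and remove EMA, after showing that it can spoil the limiting objective as the grid is refined.

Theorem 1 of Song et al. does not distinguish these choices. Under its regularity conditions, a model with zero loss is accurate for every metric and all positive weights. Later sampling bounds also take successful optimization as a hypothesis (Lyu et al., 2023; Li et al., 2024). However, the update ignores the dependence of the target on the parameters, so it need not decrease the loss. Stationarity and convergence of such updates for flow maps have recently been studied by Goldstein et al. (2026), Shen et al. (2026) and Nath et al. (2026).

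The closest results concern temporal-difference (TD) learning. Linear on-policy TD converges with the squared loss (Tsitsiklis & Van Roy, 1997), also with target networks (Lee & He, 2019; Fellows et al., 2023). Asadi et al. (2023) give a sufficient condition that allows other losses, including Huber's, but it constrains the loss and the features together. The standard counterexamples use off-policy sampling (Baird, 1995), nonlinear models (Tsitsiklis & Van Roy, 1997) or unbalanced weights (Chelu et al., 2022). Off-policy, freezing the target can also hurt (Wu et al., 2025). We know of no published necessary and sufficient condition on the metric.

Our objective is to find how far the guarantee of Song et al. extends from the loss to the algorithm. We remove the known sources of instability by using a linear model that contains the solution, exact gradients, and training pairs with exactly the right marginals. For the regular metrics defined below, we obtain a complete answer for both training algorithms, with and without EMA (Theorem 1). In distillation, the counterexamples exist for every data distribution and every grid with enough points, unless the weights decay exponentially (Theorem 3). For every nonquadratic Bregman divergence, they include a three-parameter model that converges from all initializations without EMA, and circles forever from an open set of initializations with it.

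## 2 Consistency Models

Let $p_{\rm data}$ be a distribution on $\mathbb R^D$ with finite second moment. Fix a grid $0<t_0<\dots<t_N$ and let $p_n=p_{\rm data}*\mathcal N(0,t_n^2I)$. Our $N$ counts intervals, so it is one less than that of Song et al. Both algorithms use adjacent entries of a random sequence $x_0,\dots,x_N$ with $x_n\sim p_n$.

- In **consistency distillation (CD)**, the sequence follows the probability flow ODE $dx/dt=-t\nabla\log p_t(x)$, where $p_t=p_{\rm data}*\mathcal N(0,t^2I)$. Except in Theorem 5, the ODE is solved exactly.
- In **consistency training (CT)**, $x_n=x+t_nz$ with independent $x\sim p_{\rm data}$ and $z\sim\mathcal N(0,I)$.

The solution sought by training is given by $f_0^*(x)=x$ and

$$f_n^*(x_n)=\arg\min_y\ \mathbb E\big[d(y,f^*_{n-1}(x_{n-1}))\mid x_n\big].\tag{1}$$

For CD this is the consistency function, $f_n^*(x_n)=x_0$. For CT it is the fixed point on the given grid, so we do not count discretization bias as an error.

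A **realizable linear model** is

$$f_\theta(x,t_n)=f_n^*(x)+\phi_n(x)\theta,\qquad\theta\in\mathbb R^m,$$

where the features $\phi_n:\mathbb R^D\to\mathbb R^{D\times m}$ are bounded and measurable. The boundary condition is $\phi_0=0$. This describes training the last layer of a network that can represent the solution, with the origin placed at the correct weights.

Write $g=\nabla_1d$ for the gradient of $d$ in its first argument. Given positive weights $\lambda_n$, which absorb the probability of sampling level $n$, the expected update is

$$G(\theta,\theta^-)=\sum_{n=1}^N\lambda_n\,\mathbb E\Big[\phi_n(x_n)^{\mathsf T}g\big(f_\theta(x_n,t_n),f_{\theta^-}(x_{n-1},t_{n-1})\big)\Big].\tag{2}$$

We study two flows in training time $s$, with rates $\eta,\kappa>0$:

$$\text{plain:}\quad\dot\theta=-\eta G(\theta,\theta);\qquad\qquad\text{EMA:}\quad\dot\theta=-\eta G(\theta,\theta^-),\quad\dot\theta^-=\kappa(\theta-\theta^-).$$

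These are the small-step forms of Algorithms 2 and 3 of Song et al. on a fixed grid. The first has EMA decay $\mu=0$, and the second has $1-\mu$ proportional to the learning rate. We measure the error of the one-step generator by

$$\operatorname{Err}(\theta)=\mathbb E\,|f_\theta(x_N,t_N)-f_N^*(x_N)|^2.$$

## 3 Safe Metrics

**Regular metrics.** We call $d:\mathbb R^D\times\mathbb R^D\to[0,\infty)$ *regular* if it is smooth, it vanishes exactly on the diagonal, $g$ is globally Lipschitz, and $H(y)=\nabla_1^2d(y,y)$ is positive definite for all $y$. As in Song et al., neither symmetry nor the triangle inequality is required.

**Three classes.** A regular metric is *Bregman* if, for some potential $\Phi$,

$$d(y,y')=\Phi(y)-\Phi(y')-\langle\nabla\Phi(y'),y-y'\rangle.$$

Then $\nabla^2\Phi=H$, and $\nabla\Phi$ is a diffeomorphism onto an open convex set $\Omega$ (Rockafellar, 1970, Theorem 26.5). A Bregman metric is *dually convex* if $d(y,y')$ is a jointly convex function of $(\nabla\Phi(y),\nabla\Phi(y'))\in\Omega^2$. It is *quadratic* if $d(y,y')=(y-y')^{\mathsf T}M(y-y')$ with $M\succ0$.

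Bregman losses are familiar from supervised learning (Auer et al., 1995; Banerjee et al., 2005), and their joint convexity is studied by Bauschke & Borwein (2001).

**Definition 1.** Fix the metric, algorithm, flow, data, grid and weights.

- Training *always converges* if $\operatorname{Err}(\theta(s))\to0$ for all realizable linear models, rates and initializations.
- Training *fails* on a model if $\liminf_{s\to\infty}\operatorname{Err}(\theta(s))>0$ for a nonempty open set of $\theta(0)$. For the EMA flow we use the standard initialization $\theta^-(0)=\theta(0)$.

A metric is *safe* for an algorithm and a flow if training always converges for all data, all grids and all nonincreasing weights.

**Theorem 1.** *A regular metric is safe if and only if it belongs to the following class.*

| | Plain flow | EMA flow |
|---|---|---|
| **CD** | Bregman | quadratic |
| **CT** | dually convex Bregman | quadratic |

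*Proof.* Combine Theorems 2, 3 and 4 below. ∎

**Consequences.** The three classes are distinct. The potential $\sum_i\log(1+e^{y_i})$ gives the binary Kullback–Leibler divergence on logits, which is dually convex but not quadratic. The potential $y^2+\cos y$ is not dually convex. Indeed, in dual coordinates $(\alpha,\beta)\in\mathbb R^2$, the second derivative of $d$ in $\alpha$ is $(\Phi^*)''(\alpha)-(\Phi^*)'''(\alpha)(\beta-\alpha)$, where $\Phi^*$ is the convex conjugate. This is negative somewhere.

A symmetric Bregman metric is quadratic, because its mixed second derivative equals both $-H(y')$ and $-H(y)$. Hence the pseudo-Huber metric is unsafe in all four cases. So is every regular, nonquadratic feature distance $|F(y)-F(y')|^2$. LPIPS has this form, although it is not itself smooth.

## 4 Convergence and Failure in Distillation

Along an ODE trajectory, the outputs of the model trace a path that starts at the correct answer. For a Bregman metric, the updates along this path telescope.

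**Theorem 2.** *Consider CD with a regular Bregman metric and nonincreasing weights. The plain flow always converges, and*

$$\int_0^\infty\mathbb E\,d\big(f_N^*(x_N),f_{\theta(s)}(x_N,t_N)\big)\,ds\le\frac{|\theta(0)|^2}{2\eta\lambda_N}.\tag{3}$$

*If the metric is quadratic, the EMA flow also always converges.*

*Proof.* The quadratic case adapts the classical on-policy TD argument. The general case uses the three-point identity of Chen & Teboulle (1993). See Appendix A.2. ∎

For the converse, call the weights **$C$-spread** if

$$\sum_{n>n_0}\lambda_n\ge C\lambda_{n_0}\quad\text{for some }1\le n_0<N.$$

Constant weights are $C$-spread once $N\ge C+1$.

**Theorem 3.** *For each regular nonquadratic metric $d$ there is a constant $C$ such that the following holds for CD, for every data distribution, every grid, all $C$-spread weights and all $\eta,\kappa>0$.*

*(a) If $d$ is not Bregman, both flows fail on a realizable linear model with one parameter.*

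*(b) If $d$ is Bregman, the EMA flow fails on a realizable linear model with three parameters. The failing trajectories stay bounded and wind around a circle forever.*

*Proof.* We make the outputs run repeatedly around closed loops as the noise level increases. Appendix A.3 builds such models, and Appendices A.4 and A.5 choose the loops. ∎

In part (a), some loop pushes the parameter away from the solution. It does so on every lap, whereas the boundary condition pulls back only once.

Part (b) needs a different mechanism. EMA does not change the equilibria, and with nonincreasing weights Theorem 2 excludes wrong equilibria. In our model, an error in the first parameter drives an oscillation of the other two. Their moving average oscillates with a smaller amplitude. A nonquadratic metric turns this gap in amplitude into a restoring force, which holds the first parameter at a wrong value.

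**Corollary 1.** *In either case of Theorem 3, fix any data and any grid with $N\ge2$. Weights for which the flow in question always converges must satisfy*

$$\lambda_1/\lambda_N\ge C^{-1}(1+1/C)^{N-2}.$$

*Conversely, suppose that a regular $d$ is $\alpha$-strongly convex in its first argument and $g$ is $\beta$-Lipschitz in its second. With $\lambda_n=(\alpha/\beta)^{2n}$, both CD flows always converge.*

*Proof.* Weights that are not spread have geometrically decaying tails. See Appendix A.6. ∎

For strongly convex regular metrics, the range of weights needed by CD is therefore either $1$ or $e^{\Theta(N)}$.

## 5 Convergence and Failure in Isolation

Without a teacher, the target is random given $x_n$. For a Bregman metric, (1) becomes

$$\nabla\Phi(f_n^*(x_n))=\mathbb E\big[\nabla\Phi(f_{n-1}^*(x_{n-1}))\mid x_n\big].\tag{4}$$

Convergence now requires that this averaging does not increase the divergence. For other metrics we need (1) only for point-mass data, where its solution is explicit.

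**Theorem 4.** *Consider CT with a regular metric $d$.*

*(a) If $d$ is dually convex Bregman and the weights are nonincreasing, the conclusions of Theorem 2 hold.*

*(b) The conclusions of Theorem 3 hold when $p_{\rm data}$ is a point mass.*

*(c) If $d$ is Bregman but not dually convex, there are a two-point data distribution, a grid, and a one-parameter realizable linear model on which the plain flow with $\lambda\equiv1$ fails.*

*Proof.* Part (a) adds Jensen's inequality to the proof of Theorem 2 (Appendix A.2). For (b), the ODE trajectories of a point mass at $x$ are the lines $x+tz$, so CT and CD coincide. Part (c) is proved in Appendix A.7. ∎

## 6 Examples

**Divergence with the original settings.** The features in Theorem 3 are adversarial. For the $\ell_1$ metric, a single linear skip weight suffices. Take the CIFAR-10 distillation settings of Song et al.: Heun's solver, $\mu=0$, $\lambda\equiv1$, uniformly sampled $n$, and

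$$t_n=\Big(\epsilon^{1/7}+\tfrac nN\big(T^{1/7}-\epsilon^{1/7}\big)\Big)^7,\qquad\epsilon=0.002,\quad T=80.$$

Their 18 grid points correspond to $N=17$. We use their output scaling and the input scaling of Karras et al. (2022):

$$c_{\rm out}(t)=\frac{t-\epsilon}{2\sqrt{1/4+t^2}},\qquad c_{\rm in}(t)=\frac1{\sqrt{1/4+t^2}}.$$

**Theorem 5.** *In this setting let $N\ge17$, $p_{\rm data}=\mathcal N(0,I)$ and $d(y,y')=\|y-y'\|_1$, and let the teacher have the exact score. Let $f^*$ be the zero-loss model obtained by composing Heun steps, and train*

$$f_\theta(x,t_n)=f_n^*(x)+\theta\,c_{\rm out}(t_n)c_{\rm in}(t_n)\,x,\qquad\theta\in\mathbb R,$$

*by Algorithm 2 of Song et al., with a fresh sample at each step. For every constant learning rate and every $\theta_0\ne0$, the iterates satisfy $\liminf_k|\theta_k|/k>0$ almost surely.*

*Proof.* The sequence $|\theta_k|$ dominates a random walk with positive drift. See Appendix B.1. ∎

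The loss in this example is a positive multiple of $|\theta|$. It is convex and vanishes at the solution, yet the algorithm sends it to infinity.

**Arbitrary dynamics with the pseudo-Huber metric.** For this metric the update can imitate any dynamical system.

**Theorem 6.** *Let $d(y,y')=\sqrt{|y-y'|^2+c^2}-c$ with $c>0$. Let $V$ be a continuous vector field on a compact set $\mathcal K\subset\{\theta\in\mathbb R^m:\theta_1>0\}$, and let $\delta>0$. There is a constant $C$ such that, for all data, grids and $C$-spread weights, some realizable linear model for CD and some $\eta>0$ satisfy*

$$\sup_{\theta\in\mathcal K}|-\eta G(\theta,\theta)-V(\theta)|\le\delta.$$

*Proof.* Triangular loops produce ridge functions with a dense span. See Appendix B.2. ∎

## 7 Conclusion

The zero-loss guarantee for consistency models holds for every metric. Among regular metrics, a convergence guarantee for all realizable linear models holds exactly in the cases of Theorem 1. With an EMA target, this leaves only the squared distance after a linear change of coordinates.

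These are worst-case results, and they do not predict that a particular deep network will fail. We have not estimated the constant $C$, which may be large, and Theorem 4(c) uses a specially chosen grid. The results do show that explaining the practical success of pseudo-Huber or smooth perceptual metrics requires further properties of the architecture, initialization or optimizer.

## References

- Asadi, K., Sabach, S., Liu, Y., Gottesman, O., and Fakoor, R. TD convergence: An optimization perspective. *NeurIPS*, 2023.
- Auer, P., Herbster, M., and Warmuth, M. Exponentially many local minima for single neurons. *NIPS*, 1995.
- Baird, L. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- Banerjee, A., Guo, X., and Wang, H. On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory*, 2005.
- Bauschke, H. and Borwein, J. Joint and separate convexity of the Bregman distance. *Studies in Computational Mathematics* 8, 2001.
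- Chelu, V., Borsa, D., Precup, D., and van Hasselt, H. Selective credit assignment. arXiv:2202.09699, 2022.
- Chen, G. and Teboulle, M. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.
- Fellows, M., Smith, M., and Whiteson, S. Why target networks stabilise temporal difference methods. arXiv:2302.12537, 2023.
- Goldstein, M., Uppal, A., Singhal, R., Puli, A., and Ranganath, R. Flow map learning via nongradient vector flow. arXiv:2607.26398, 2026.
- Karras, T., Aittala, M., Aila, T., and Laine, S. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.
- Khalil, H. *Nonlinear Systems*, 3rd ed., 2002.
- Lee, D. and He, N. Target-based temporal-difference learning. *ICML*, 2019.
- Leshno, M., Lin, V., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
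- Li, G., Huang, Z., and Wei, Y. Towards a mathematical theory for consistency training in diffusion models. arXiv:2402.07802, 2024.
- Lyu, J., Chen, Z., and Feng, S. Convergence guarantee for consistency models. arXiv:2308.11449, 2023.
- Nath, I., Stanic, T., Bose, A. J., Gidel, G., and Bertrand, Q. On the stability and convergence of flow map training. arXiv:2610.20674, 2026.
- Rockafellar, R. T. *Convex Analysis*, 1970.
- Shen, M. W., Goldstein, M., Wang, Z., Puli, A., and Ranganath, R. How I learned to stop worrying and love StopGrads. arXiv:2609.16222, 2026.
- Song, Y. and Dhariwal, P. Improved techniques for training consistency models. arXiv:2310.14189, 2023.
- Song, Y., Dhariwal, P., Chen, M., and Sutskever, I. Consistency models. *ICML*, 2023. arXiv:2303.01469.
- Tsitsiklis, J. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Autom. Control*, 1997.
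- Wu, Z., Greenwald, A., and Parr, R. A unifying view of linear function approximation in off-policy RL through matrix splitting and preconditioning. arXiv:2501.01774, 2025.

## Appendix A Proofs

### A.1 Notations

Write $a_n=f_n^*(x_n)$ and $E_n(\theta)=\mathbb E\,d(a_n,f_\theta(x_n,t_n))$, so that $E_0=0$.

For a regular metric, $g(y,y)=0$. The two partial derivatives of $g$ on the diagonal are therefore $H$ and $-H$. Since $g$ is Lipschitz, $|g(y,y')|=O(|y-y'|)$ and $d(y,y')=O(|y-y'|^2)$ uniformly. Since the features are bounded, $E_n$ is finite and continuous, $G$ is globally Lipschitz, and both flows have unique global solutions.

For a Bregman metric, $g(y,y')=\nabla\Phi(y)-\nabla\Phi(y')$. Expanding both sides verifies the three-point identity

$$\langle y-a,g(y,y')\rangle=d(a,y)-d(a,y')+d(y,y').\tag{5}$$

### A.2 Convergence

*Proof of Theorems 2 and 4(a).* Let $y_n=f_\theta(x_n,t_n)$ and $y^-_{n-1}=f_{\theta^-}(x_{n-1},t_{n-1})$. Define $\bar y$ by

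$$\nabla\Phi(\bar y)=\mathbb E[\nabla\Phi(y^-_{n-1})\mid x_n].$$

The integrand is integrable by (4) and the Lipschitz bound. Its conditional mean lies in $\Omega$ because $\Omega$ is open and convex. Since $\phi_n(x_n)\theta=y_n-a_n$ is a function of $x_n$, (5) gives

$$\mathbb E\langle y_n-a_n,g(y_n,y^-_{n-1})\rangle=\mathbb E\langle y_n-a_n,g(y_n,\bar y)\rangle\ge E_n(\theta)-\mathbb E\,d(a_n,\bar y).$$

In CD, $(a_n,\bar y)=(a_{n-1},y^-_{n-1})$, so the last expectation equals $E_{n-1}(\theta^-)$. In CT it is at most $E_{n-1}(\theta^-)$, by (4), dual convexity and Jensen's inequality. Put $U=\sum_n\lambda_nE_n$ and $W=\sum_n\lambda_nE_{n-1}$. Using the monotonicity of the weights for the second inequality, we have

$$\langle\theta,G(\theta,\theta^-)\rangle\ge U(\theta)-W(\theta^-),\qquad U-W\ge\lambda_NE_N.\tag{6}$$

Along the plain flow, $\frac d{ds}\frac{|\theta|^2}{2\eta}\le-\lambda_NE_N(\theta)$, which proves (3).

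For a quadratic metric, $W$ is a convex quadratic form. Along the EMA flow,

$$\frac d{ds}\Big(\frac{|\theta|^2}{2\eta}+\frac{W(\theta^-)}\kappa\Big)\le-U(\theta)+W(\theta^-)+\langle\nabla W(\theta^-),\theta-\theta^-\rangle\le-U(\theta)+W(\theta)\le-\lambda_NE_N(\theta).$$

In both cases $\theta$ is bounded, and hence so are $\theta^-$ and $\dot\theta$. The function $s\mapsto E_N(\theta(s))$ is integrable and uniformly continuous, so it tends to zero. Every limit point $\theta_\infty$ thus satisfies $\phi_N(x_N)\theta_\infty=0$ almost surely. This gives $\operatorname{Err}(\theta(s))\to0$. ∎

### A.3 Building Models from Loops

A *loop* consists of a point $a\in\mathbb R^D$ and matrices $\psi_1,\dots,\psi_k\in\mathbb R^{D\times m}$, with indices read modulo $k$. Its *field* is

$$\Gamma(\theta,\theta^-)=\sum_{j=1}^k\psi_j^{\mathsf T}g(a+\psi_j\theta,\ a+\psi_{j-1}\theta^-).$$

**Lemma 1.** *Let $d$ be regular, let $\Gamma$ be a finite positive combination of loop fields, and let $\delta>0$. There is a constant $C$ such that, for all data, grids and $C$-spread weights, some realizable linear model for CD and some $c,c'>0$ satisfy*

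$$|G(\theta,\theta^-)/c-\Gamma(\theta,\theta^-)|\le\delta(1+|\theta|),\qquad\operatorname{Err}(\theta)\ge c'|\psi\theta|^2,$$

*for all $\theta,\theta^-$ and every matrix $\psi$ in the loops.*

*Proof.* Let loop $l$ have point $a^l$, matrices $\psi^l_j$, length $k_l$ and coefficient $w_l>0$. The density $p_0$ is positive everywhere. Given $\delta'>0$, we can therefore choose $b>0$ and disjoint Borel sets $S_{l,j}$, for $j$ modulo $k_l$, that lie within distance $\delta'$ of $a^l$ and have $p_0(S_{l,j})=bw_l$.

Let $n_0$ be the index in the definition of $C$-spread. Set

$$\phi_n(x)=\psi^l_{n+j}\quad\text{if }n\ge n_0\text{ and }f_n^*(x)\in S_{l,j},$$

and $\phi_n(x)=0$ otherwise. In CD, $f_n^*(x_n)=x_0\sim p_0$ at every level. For $n>n_0$, the $n$th expectation in (2) is thus

$$\sum_{l,j}\int_{S_{l,j}}(\psi^l_{n+j})^{\mathsf T}g\big(a+\psi^l_{n+j}\theta,\ a+\psi^l_{n+j-1}\theta^-\big)\,p_0(da)=b\,\big(\Gamma(\theta,\theta^-)+O(\delta')\big).$$

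For $n=n_0$ it is $O(b|\theta|)$, and for $n<n_0$ it is zero. The implied constants depend only on $d$ and the given combination of loops.

With $c=b\sum_{n>n_0}\lambda_n$ we obtain $|G/c-\Gamma|=O(\delta'+|\theta|/C)$. Take $\delta'$ small and $C$ large. Finally, $\phi_N$ equals each $\psi^l_j$ with positive probability, which gives the bound on $\operatorname{Err}$. ∎

**Normalization.** Multiplying the features by $M$ and dividing the parameters by $M$ describes the same functions. In the old coordinates, this replaces $\eta$ by $\eta M^2$. Choose $\eta M^2c=\kappa$ and measure time in units of $1/\kappa$. To prove Theorem 3, it then suffices to treat $\dot\theta=-G/c$ and $\kappa=1$.

### A.4 Metrics That Are Not Bregman

*Proof of Theorem 3(a).* Suppose that $\sum_{j=1}^3g(y_j,y_{j-1})=0$ for all triples, with indices modulo 3. The triple $(0,0,y)$ gives $g(0,y)=-g(y,0)$. The triple $(0,y',y)$ then gives $g(y,y')=\nabla\Phi(y)-\nabla\Phi(y')$ with $\Phi=d(\cdot,0)$. Integrating in the first argument from $y'$ shows that $d$ is Bregman.

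Hence some triple has a nonzero sum. Let $a$ be a large positive multiple of that sum, and put $\psi_j=y_j-a$. This loop has $m=1$ and

$$\Gamma(1,1)=\sum_j\langle y_j-a,g(y_j,y_{j-1})\rangle<0.$$

Some $\psi_j$ is nonzero, so by Lemma 1 it suffices to keep $\theta\ge1$. Put $h(\theta)=\Gamma(\theta,\theta)/\theta$.

*Case 1: $\sup_{\theta\ge1}h(\theta)<0$.* For small $\delta$, Lemma 1 gives $G(\theta,\theta)<0$ for all $\theta\ge1$. The plain flow preserves $[1,\infty)$. The EMA flow preserves $\{1\le\theta^-\le\theta\}$, since there $\dot\theta^-\ge0$, and $\dot\theta-\dot\theta^->0$ on the diagonal. Both flows fail from every $\theta(0)>1$.

*Case 2: $\sup_{\theta\ge1}h(\theta)\ge0$.* Choose $R>1$ with $h(R)>h(1)$, and then $\beta>0$ with $h(1)+\beta<0<h(R)+\beta$.

Let $u$ be a unit vector. Consider the loops at $a=0$ with matrices $(\tau u)$ and $(\tau u,0)$. After division by $\tau^2u^{\mathsf T}H(0)u$, their fields converge locally uniformly to $\theta-\theta^-$ and $\theta$ as $\tau\to0$. By Lemma 1, $G/c$ can therefore approximate

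$$\tilde\Gamma=\Gamma+\beta\theta+K(\theta-\theta^-)$$

uniformly on $[1,R]^2$. Take $K$ larger than the Lipschitz constant of $\Gamma$, so that $\tilde\Gamma$ decreases in $\theta^-$. For $\theta^-\in[1,R]$,

$$\tilde\Gamma(1,\theta^-)\le\tilde\Gamma(1,1)<0<\tilde\Gamma(R,R)\le\tilde\Gamma(R,\theta^-).$$

The same signs hold for $G$ when the approximation is close enough. Both flows then preserve $[1,R]^2$, and they fail from every $\theta(0)\in(1,R)$. ∎

### A.5 Failure Caused by the Moving Average

*Proof of Theorem 3(b).* We build an ideal system as a limit of loop fields, show that it has an attracting cycle, and then pass to an actual model.

**Step 1: a direction of nonlinearity.** Since $\Phi$ is not quadratic, there are $y_0$ and a unit vector $u$ for which $q(r)=\langle u,\nabla\Phi(y_0+ru)\rangle$ is not affine. The function $q'$ is positive and nonconstant on $\mathbb R$, so it is not concave. After shifting $y_0$ along $u$, we may assume that $q'''>0$ on an interval $[-2r_0,2r_0]$.

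Let $q_o(r)=(q(r)-q(-r))/2$. Write $\operatorname{av}$ for the average over $\gamma\in[0,2\pi]$, and define

$$Q(\xi,r)=\operatorname{av}\,q_o(\xi+r\cos\gamma),\qquad A(\xi,r)=\operatorname{av}\big[\sin^2\!\gamma\;q_o'(\xi+r\cos\gamma)\big].$$

Put $S(r)=\partial_\xi Q(0,r)$ and $A(r)=A(0,r)$. The function $q_o$ is odd with $q_o'>0$, and $q_o''$ is odd and strictly increasing on $[-2r_0,2r_0]$. Therefore

$$Q(0,\cdot)=0,\qquad S>0,\qquad S'(r)>0\ \text{ and }\ A'(r)>0\quad(0<r\le2r_0).\tag{7}$$

For $z\in\mathbb C$ write $z_\gamma=\operatorname{Re}(e^{-i\gamma}z)$. Integration by parts gives

$$\operatorname{av}\big[e^{i\gamma}q_o(\xi+z_\gamma)\big]=A(\xi,|z|)\,z.$$

**Step 2: three families of loops.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Write $\theta=(L+\xi,z)$ and $\theta^-=(L+\xi^-,z^-)$, where $L$ is large. Thus $\xi=0$ is far from the solution $\theta=0$. A loop with $a=y_0+\alpha u$ and $\psi_j=uv_j^{\mathsf T}$ has field

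$$\sum_jv_j\big[q(\alpha+v_j\cdot\theta)-q(\alpha+v_{j-1}\cdot\theta^-)\big].$$

(i) Take length one, $v_1=\pm(1,e^{i\gamma})$ and $\alpha=\mp L$. Then $\alpha+v_1\cdot\theta=\pm(\xi+z_\gamma)$. Averaging over the sign and $\gamma$ gives

$$\Big(Q(\xi,|z|)-Q(\xi^-,|z^-|),\ \ A(\xi,|z|)z-A(\xi^-,|z^-|)z^-\Big).$$

(ii) Take length two, $v_1=(0,e^{i\gamma})$, $v_2=0$ and $\alpha=0$. The average over $\gamma$ is $(0,A(|z|)z)$.

(iii) Given $c_j\in\mathbb R$ and $w_j\in\mathbb C$, take $v_j=(c_j/L,\ \tau w_je^{i\gamma})$ and $\alpha=0$. Then

$$v_j\cdot\theta=c_j(1+\xi/L)+\tau(\bar w_jz)_\gamma.$$

Multiply the field by $2/\tau^2$ and average over $\gamma$. Let $L\to\infty$, which removes the first component, and then let $\tau\to0$. Since $\operatorname{av}e^{i\gamma}=0$ and $2\operatorname{av}[e^{i\gamma}z_\gamma]=z$, the limit is $(0,\ P(z-z^-)-Bz^-)$, where

$$P=\sum_jq'(c_j)|w_j|^2,\qquad B=\sum_jq'(c_{j-1})\,w_j\bar w_{j-1}-P.$$

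The convergence is locally uniform in $(\xi,z,\xi^-,z^-)$. We use the following choices.

- Length two, with $h_j=q'(c_j)$ distinct and $w_j=h_j^{-1/2}$, gives $B=(h_1+h_2)/\sqrt{h_1h_2}-2>0$.
- Length four, with $c_j=0$ and $w_j=(\pm i)^j$, gives $B=4q'(0)(\pm i-1)$.
- Length one, with $w_1=1$, gives $B=0$ and $P>0$.

Nonnegative combinations of $1$, $i-1$ and $-i-1$ cover $\mathbb C$, with bounded coefficients on bounded sets. Hence, for $B$ in any bounded set, every sufficiently large value $P=K$ is attainable.

Adding (i), (ii) and (iii) gives the ideal system

$$\begin{aligned}\dot\xi&=-Q(\xi,|z|)+Q(\xi^-,|z^-|),&\dot\xi^-&=\xi-\xi^-,\\ \dot z&=-[A(\xi,|z|)+A(|z|)]z+A(\xi^-,|z^-|)z^--K(z-z^-)+Bz^-,&\dot z^-&=z-z^-.\end{aligned}\tag{8}$$

**Step 3: a cycle.** System (8) commutes with rotations of $(z,z^-)$. It reduces to a system in $\xi,\xi^-$, $r=|z^-|$ and $\zeta=z/z^--1$, with $\frac d{ds}\arg z^-=\operatorname{Im}\zeta$. By (7), the subspace $\xi=\xi^-=0$ is invariant. On it,

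$$\dot r=r\operatorname{Re}\zeta,\qquad\dot\zeta=B-K\zeta-F(r,\zeta),$$

where

$$F(r,\zeta)=2A(r|1+\zeta|)(1+\zeta)-A(r)+\zeta(1+\zeta).$$

The function $F$ is smooth for $|\zeta|<1$, does not depend on $K$, and satisfies $F(r,0)=A(r)$.

Set $B=i+F(r_0,i/K)$, which stays bounded as $K\to\infty$. Then $(r,\zeta)=(r_0,i/K)$ is an equilibrium of the reduced system. It corresponds to a cycle of (8) with angular speed $1/K$.

**Step 4: stability.** Put $\rho=\log(r/r_0)$, $\omega=\zeta-i/K$ and $J(\rho)=A(r_0e^\rho)-A(r_0)$. For $K\ge4$ and $|\rho|,|\omega|\le1/4$, the dynamics on the invariant subspace satisfy

$$\dot\rho=\operatorname{Re}\omega,\qquad\dot\omega=-K\omega-J(\rho)+O\big(|\omega|+|\rho|/K\big),\qquad\rho J(\rho)\ge c_0\rho^2.$$

Here $c_0>0$ by (7), and all constants are independent of $K$. Let

$$\mathcal V=\tfrac12|\omega|^2+\int_0^\rho J+K^{-2}\rho\operatorname{Re}\omega.$$

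For large $K$, $\mathcal V$ is comparable to $\rho^2+|\omega|^2$, uniformly in $K$. The terms $\pm J\operatorname{Re}\omega$ cancel in its derivative. For some constant $C_0$ and all large $K$, this leaves

$$\dot{\mathcal V}\le-(K-C_0)|\omega|^2+\frac{C_0}K|\rho||\omega|-\frac{c_0-C_0/K}{K^2}\rho^2\le-|\omega|^2-\frac{c_0}{2K^2}\rho^2.$$

So the equilibrium is exponentially stable within the subspace, and it attracts a neighborhood whose size is independent of $K$. Fix $K$ large enough for Step 2 and for this neighborhood to contain $(\rho,\omega)=(0,-i/K)$. That point is the initialization $\theta=\theta^-=(L,r_0)$.

An equilibrium of a smooth system is exponentially stable if and only if its Jacobian is Hurwitz (Khalil, 2002, Chapter 4). Since $Q(0,\cdot)=0$, the Jacobian of the full reduced system is block triangular. We have just shown that the $(\rho,\omega)$ block is Hurwitz. The $(\xi,\xi^-)$ block is

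$$\begin{pmatrix}-S(r_1)&S(r_0)\\1&-1\end{pmatrix},\qquad r_1=r_0\sqrt{1+K^{-2}}\in(r_0,2r_0).$$

By (7), its trace is negative and its determinant $S(r_1)-S(r_0)$ is positive. The full Jacobian is therefore Hurwitz.

**Step 5: an actual model.** Take a small sublevel set of a quadratic Lyapunov function for this Jacobian. Its preimage is a compact neighborhood $\mathcal T$ of the cycle, and (8) points strictly inward on its boundary. We may assume that $\operatorname{Im}\zeta\ge1/(2K)$ on $\mathcal T$. By Step 4, the solution from $\theta=\theta^-=(L,r_0)$ enters the interior of $\mathcal T$ in finite time.

Both properties survive a sufficiently small uniform perturbation of the $\theta$ equation on a fixed compact set of $(\xi,z,\xi^-,z^-)$. By Grönwall's inequality, the second also survives a small change of the initialization.

Now choose $\tau$ small, then $L$ large, and then replace the averages over $\gamma$ by fine Riemann sums. This gives a finite positive combination of loop fields within half of the allowed perturbation. Lemma 1 with a small $\delta$ accounts for the other half. All these choices depend only on $d$, so $C$ does too.

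The resulting EMA flow enters $\mathcal T$ from all $\theta(0)=\theta^-(0)$ near $(L,r_0)$, and it never leaves. The equation for $z^-$ is unperturbed, so $\arg z^-$ increases at speed at least $1/(2K)$. On $\mathcal T$, the matrices of family (i) satisfy $|\psi\theta|=|L+\xi+z_\gamma|\ge L/2$. By Lemma 1, $\operatorname{Err}$ stays bounded away from zero. ∎

**Remark 1.** The error can affect every generated sample. Fix the data and $t_0$, and take $\lambda\equiv1$ and $n_0=1$. In Lemma 1, $b$ does not depend on $N$, while $c=b(N-1)$. Replacing $\phi_N$ by a fixed bounded feature changes $G/c$ by $O((1+|\theta|+|\theta^-|)/N)$, so both constructions still work for large $N$. In particular, we may take $\phi_N(x)\theta=\theta_1v$ for any prescribed vector $v$. The trapped trajectories have $\theta_1\ge1$, so every sample is displaced by at least $|v|$.

### A.6 Exponential Weights

*Proof of Corollary 1.* By Theorem 3, the weights cannot be $C$-spread. With $\Lambda_n=\sum_{j\ge n}\lambda_j$, this means $\Lambda_{n+1}<C\lambda_n$ for all $n<N$. Thus $\Lambda_n>(1+1/C)\Lambda_{n+1}$, and

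$$\lambda_1>\Lambda_2/C\ge C^{-1}(1+1/C)^{N-2}\lambda_N.$$

For the converse, all vectors $a,e,e'$ satisfy

$$\langle e,g(a+e,a+e')\rangle\ge\alpha|e|^2-\beta|e||e'|\ge\frac\alpha2|e|^2-\frac{\beta^2}{2\alpha}|e'|^2.$$

So the first inequality in (6) holds with

$$U(\theta)=\frac\alpha2\sum_n\lambda_n\mathbb E|\phi_n(x_n)\theta|^2,\qquad W(\theta)=\frac{\beta^2}{2\alpha}\sum_n\lambda_n\mathbb E|\phi_{n-1}(x_{n-1})\theta|^2.$$

The stated weights give $U-W=\frac\alpha2\lambda_N\operatorname{Err}$, and $W$ is convex. The rest of Appendix A.2 applies with $\frac\alpha2\operatorname{Err}$ in place of $E_N$. ∎

### A.7 Consistency Training

*Proof of Theorem 4(c).* A continuous function that is not convex is not midpoint convex. Hence there are $a^\pm,y^\pm$ with

$$d(\bar a,\bar y)>\tfrac12d(a^+,y^+)+\tfrac12d(a^-,y^-),\tag{9}$$

where $\nabla\Phi(\bar a)$ is the average of $\nabla\Phi(a^\pm)$, and $\nabla\Phi(\bar y)$ is the average of $\nabla\Phi(y^\pm)$. By continuity we may assume $a^+\ne a^-$.

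Let the data point be $x=a^\sigma$ for a uniform sign $\sigma$. Take $N=2k$ and a small $\tau>0$. Set $t_n=(n+1)\tau$ for $n\le k$ and $t_n=n/\tau$ for $n>k$. Let $\hat\sigma(\cdot)$ be the label of the nearer of $a^\pm$, and define

$$\phi_n=\frac nk\big(y^{\hat\sigma}-a^{\hat\sigma}\big)\quad(n\le k),\qquad\phi_n=\frac{2k+1-n}k(\bar y-\bar a)\quad(n>k).$$

Fix $k$ and let $\tau\to0$. For $n\le k$, $\hat\sigma(x_n)=\sigma$ with probability tending to one. For $n>k$, the conditional law of $\sigma$ given $x_n$ tends to the uniform law in probability. Conditional expectation is an $L^2$ contraction, so induction in (4) gives the $L^2$ limits

$$\nabla\Phi(a_n)\to\nabla\Phi(a^\sigma)\quad(n\le k),\qquad\nabla\Phi(a_n)\to\nabla\Phi(\bar a)\quad(n>k).$$

In particular, each $a_n$ converges in probability. The $n$th integrand of $G(1,1)$ is $O(1+|\nabla\Phi(a_n)|+|\nabla\Phi(a_{n-1})|)$. It is uniformly integrable, so we may pass to the limit term by term.

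By (5), the first $k$ terms sum to $\mathbb E\,d(a^\sigma,y^\sigma)+O(1/k)$ in the limit. Term $k+1$ becomes

$$\big\langle\bar y-\bar a,\ \nabla\Phi(\bar y)-\mathbb E\nabla\Phi(y^\sigma)\big\rangle=0.$$

By (5) again, the remaining terms sum to $-d(\bar a,\bar y)+O(1/k)$.

In view of (9), $G(1,1)<0$ for large $k$ and sufficiently small $\tau$. The plain flow then preserves $[1,\infty)$, where $\operatorname{Err}(\theta)\ge|\bar y-\bar a|^2/k^2>0$. ∎

## Appendix B Proofs for the Examples

### B.1 The $\ell_1$ Metric

*Proof of Theorem 5.* The ODE is $dx/dt=tx/(1+t^2)$. Consider a step from $t$ to $t'<t$, and put

$$P=1+t^2,\qquad Q=1+t'^2,\qquad R=1+tt',\qquad c=R/\sqrt{PQ}.$$

The exact flow multiplies $x$ by $m^*=\sqrt{Q/P}$. Since $Q\le R\le\sqrt{PQ}$, we have $m^*\le c\le1$. Heun's method multiplies $x$ by

$$m=\frac12\Big[1+\frac RP\Big(2-\frac RQ\Big)\Big]=m^*c+\frac{1-c^2}2.$$

Therefore

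$$m-m^*=(1-c)\Big(\frac{1+c}2-m^*\Big)\ge0.\tag{10}$$

Let $w=c_{\rm out}c_{\rm in}$, and let $m_n$ be the Heun multiplier from $t_n$ to $t_{n-1}$. The two outputs at level $n$ differ by $\theta\,(w(t_n)-w(t_{n-1})m_n)\,x_n$. Write $s_n$ for the sign of $w(t_n)-w(t_{n-1})m_n$, and define

$$b(t)=2w(t)\sqrt{1+t^2}=\frac{(t-\epsilon)\sqrt{1+t^2}}{1/4+t^2}.$$

By (10), $s_n=-1$ whenever $b(t_n)<b(t_{n-1})$. Since $x_n=\sqrt{1+t_n^2}\,z$ with $z\sim\mathcal N(0,I)$, the algorithm is

$$\theta_{k+1}=\theta_k+\eta\operatorname{sign}(\theta_k)X_k.$$

Here the $X_k$ are independent copies of $-\frac12s_nb(t_n)\|z\|_1$, with $n$ uniform on $\{1,\dots,N\}$. Their law has no nonzero atom, so almost surely no iterate is zero. It follows that

$$|\theta_k|\ge|\theta_0|+\eta\sum_{j<k}X_j.$$

By the strong law of large numbers, it remains to prove $\mathbb EX_0>0$.

First, $(t^2-\frac12)^2\ge0$ implies $b\le2/\sqrt3<1.16$. Next,

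$$t\,(\log b)'(t)=\frac\epsilon{t-\epsilon}-\frac{2t^2-1}{(1+t^2)(1+4t^2)}.$$

For $t\ge1$, the first fraction is below $0.0021/t$. The second is at least $1/85$ on $[1,2]$, and at least $0.32/t^2\ge0.004/t$ on $[2,80]$. Thus $b$ decreases strictly on $[1,80]$, where $b\ge b(80)>0.99$.

Let $n_1$ be the first index with $t_{n_1}\ge1$. Since $(1-\epsilon^{1/7})/(T^{1/7}-\epsilon^{1/7})<0.404$, we have $n_1\le\lceil0.404N\rceil\le0.46N$ for $N\ge17$. Every $n>n_1$ has $s_n=-1$. Hence

$$-\sum_{n=1}^Ns_nb(t_n)\ge0.99(N-n_1)-1.16\,n_1\ge0.001N>0,$$

which gives $\mathbb EX_0>0$. ∎

### B.2 The Pseudo-Huber Metric

*Proof of Theorem 6.* Let $q(r)=r/\sqrt{r^2+c^2}$ and fix a unit vector $u$. For $v,w\in\mathbb R^m$, take the loop with $a=0$ and $\psi_j=u(Lv+jw)^{\mathsf T}$ for $j=1,2,3$. As $L\to\infty$,

$$\Gamma(\theta,\theta)/L\to v\,\chi(w\cdot\theta)\quad\text{uniformly},\qquad\chi(r)=2q(r)-q(2r).$$

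We may replace $v$ by $-v$. The uniform limits on $\mathcal K$ of positive combinations of loop fields therefore include the closed linear span $\mathcal S$ of these functions.

We now use the differentiation argument of Leshno et al. (1993). Every odd Taylor coefficient of $q$ at zero is nonzero, and the coefficient of $\chi$ of order $j$ is $2-2^j$ times that of $q$. Taking finite differences of $v\chi(\tau w\cdot\theta)$ at $\tau=0$ shows that $v(w\cdot\theta)^j\in\mathcal S$ for all odd $j\ge3$. By polarization, $\mathcal S$ contains $|\theta|^2\pi(\theta)$ for every odd polynomial vector field $\pi$.

The sets $\mathcal K$ and $-\mathcal K$ are disjoint, so $-V(\theta)/|\theta|^2$ extends to an odd continuous field on their union. Approximate it by a polynomial field and take the odd part. This shows that $-V\in\mathcal S$. Lemma 1 then gives the model, with $\eta$ equal to the reciprocal of its normalizing constant. ∎
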